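# Hypergradient Descent Learns Nesterov Acceleration on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Gao, Ye and Udell tune the momentum of a gradient method by online learning, but their guarantee is of the same order as that of gradient descent. This paper proves that learned momentum can accelerate. We run Nesterov's iteration on a smooth or composite convex problem with known smoothness constant $L$. The momentum follows a normalized hypergradient of the objective, taken through the momentum buffer, with a small universal learning rate. The method uses one gradient per iteration and no restarts, null steps or function values. It needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ iterations under quadratic growth, without knowing $\kappa$, and it also attains the accelerated rates under Hölderian growth and on bounded level sets. With a linear regularizer, it is competitive function by function. Up to constant factors in time and accuracy, it halves the gap $m$ times within the sum of the $m$ halving times of the best clairvoyant momentum sequences in $[0,1]$, each started at rest from the worst point of its level.

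## 1 Introduction

Consider a momentum method applied to the convex problem $F^\star:=\inf_{x\in\mathbb R^n}\{F(x):=f(x)+w(x)\}$:

$$v^{k+1}=\beta_kv^k-\tfrac1L\mathcal G_L(x^k+\beta_kv^k),\qquad x^{k+1}=x^k+v^{k+1}.\tag{1}$$

Here $f$ is $L$-smooth and $\mathcal G_L(y):=L[y-\operatorname{prox}_{w/L}(y-\frac1L\nabla f(y))]$ is the gradient map, which equals $\nabla f(y)$ when $w=0$. On a problem with condition number $\kappa$, a good momentum $\beta_k$ improves the complexity from $\kappa\log(1/\varepsilon)$ to $\sqrt\kappa\log(1/\varepsilon)$ [14]. That momentum depends on how fast $F$ grows, which is rarely known.

Hypergradient descent [1, 2, 5] adjusts such parameters by differentiating the objective with respect to them. Online scaled gradient methods (OSGM) [7, 10] gave this heuristic a convergence theory, and OSGM-Best [6] extends it to momentum. Its proved rate, however, is $1-\frac1{8\kappa}$. The authors of [6] identify feedback design as the obstacle to acceleration. Function values misjudge a momentum step, and the usual potentials for accelerated methods contain the unknown minimizer. Their replacement potential applies to quadratics and uses the strong convexity constant and the optimal value.

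We show that the objective itself supplies adequate feedback if it is differentiated through the buffer $v^k$. The resulting hypergradient raises the momentum when progress is slow, and it stops doing so before the momentum becomes too large. The proof analyzes the coupled dynamics directly and does not pass through a regret bound.

### 1.1 Contributions

Throughout, $f$ and $w$ are convex, $L$ is known, and the learning rate is at most a small absolute constant.

**Acceleration by hypergradient descent.** The unregularized hypergradient rule attains the accelerated rates under quadratic growth, under Hölderian growth, and on bounded level sets (Corollary 3.1). The bounds hold for the last iterate and do not require a unique minimizer. To our knowledge, they are the first accelerated guarantees for momentum learned by hypergradient descent. In contrast, OSGM-Best with its analyzed parameters needs $\Omega(\kappa\log(1/\varepsilon))$ iterations even on a quadratic (Proposition 2.1).

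**A guarantee for each function.** A regret bound evaluates the benchmark at the learner's own iterates, and [6] observes that a slow trajectory can have no regret. Theorem 3.1 and Corollary 3.2 instead compare the regularized rule with momentum sequences that run on their own trajectories and are chosen with full knowledge of $F$. The comparison is made level by level, against worst-case starting points, and needs no growth assumption.

**A computable potential.** The running average of $\|v^k\|^2$ is nearly nonincreasing on every problem in our class. It also bounds the error of a global lower model of $F$ (Lemma 3.1). Evaluating it requires neither a minimizer nor function values.

**Relation to earlier work.** The worst-case rates in Corollary 3.1 are known for other mechanisms. Restart schemes attain them up to logarithmic overhead [15, 16], and parameter-free methods remove the overhead under quadratic or Hölderian growth [11, 12]. The single-loop methods [4, 18] estimate the strong convexity constant explicitly, and [18] obtains a global accelerated rate through a speed test. The new statements here are that a hypergradient rule achieves these rates, and that its regularized form follows an arbitrary growth profile with constant overhead. We know of no earlier bound of the latter kind. Our constants are large and unoptimized, and we make no empirical claims.

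Propagating parameter sensitivities forward in time is due to earlier work such as [9, 17]. Averaging linearizations into a lower model is the idea behind estimate sequences [14]. Orthogonality between the gradient and a displacement of the iterate appears in subspace-search methods going back to Nemirovski; see [8].

### 1.2 Notations

We use $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal X}$ for projection onto $\mathcal X$. The function $f$ is convex and $L$-smooth, $w$ is closed, proper and convex, and $F^\star>-\infty$. The starting point $x^0$ has gap $\Delta:=F(x^0)-F^\star\in(0,\infty)$. For each integer $i$, define

$$\varepsilon_i:=2^{-i}\Delta,\qquad \mathcal X_i:=\{x:F(x)-F^\star\le\varepsilon_i\},\qquad T_i:=\max\Big\{1,\ \sqrt{L/\varepsilon_i}\sup_{x\in\mathcal X_{i-1}}\operatorname{dist}(x,\mathcal X_i)\Big\}.$$

We call $\{T_i\}$ the *growth profile* of $F$. Constants in $\mathcal O(\cdot)$ are absolute unless a subscript indicates otherwise.

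**Structure of the paper.** Section 2 motivates and states the algorithm. Section 3 analyzes it, and Section 4 lists open problems. Proofs are in the appendix.

## 2 Algorithmic behavior and ingredients of learned momentum

### 2.1 Limitations of OSGM-Best

OSGM-Best [6] proposes $y=x-P\nabla f(x)+\beta(x-x^-)$ and scores it by

$$\frac{f(y)+\frac\omega2\|y-x\|^2-f(x)-\frac\omega2\|x-x^-\|^2}{\|\nabla f(x)\|^2+8L^2\|x-x^-\|^2},\qquad \omega=3L.$$

It updates $P$ and $\beta$ by gradient steps of sizes $\frac1{2L}$ and $\frac L2$ on this score, starting from $(\frac1{4L}I,\frac12)$. It then moves to $y-\frac1{4L}[\nabla f(y)+\omega(y-x)]$ or takes a null step. The score is minimized by a proximal step of size $1/\omega$, so successful learning produces short steps.

**Proposition 2.1 (No acceleration).** *Let $\kappa\ge2$, $f(x)=\frac12(x_1^2/\kappa+x_2^2)$ and $x^1=(1,0)$. With the parameters above, OSGM-Best satisfies $f(x^{K+1})\ge(1-\frac3{5\kappa})^{2K}f(x^1)$ for all $K$.*

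### 2.2 Hypergradient through the momentum buffer

Write $y^k:=x^k+\beta_kv^k$ and $\gamma_k:=1-\beta_k$. The one-step derivative of $f(y^k)$ with respect to the momentum is $\langle\nabla f(y^k),v^k\rangle$. It ignores that $v^k$ was also built from the momentum. Perturb all momentum coefficients by a common amount, holding past gradients and $x^k$ fixed. The sensitivity $u^k$ of the buffer then satisfies

$$u^{k+1}=\beta_ku^k+v^k,\qquad\text{and}\qquad \tfrac{\partial}{\partial\beta}f(y^k)=\langle\nabla f(y^k),u^{k+1}\rangle .$$

A heuristic calculation, not used in the proofs, shows why the difference matters. Consider an oscillating mode $e^{st}$ of $\ddot x+\gamma\dot x+\mu x=0$. The averaged one-step derivative has the sign of $\operatorname{Re}s=-\gamma/2$, so it always asks for more momentum. The derivative through the buffer has the sign of

$$\operatorname{Re}\tfrac{s}{s+\gamma}=1-\tfrac{\gamma^2}{2\mu}.$$

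It vanishes at $\gamma=\sqrt{2\mu}$, which is of the accelerated order.

### 2.3 Algorithm design

We normalize the hypergradient by a running sum of squared steps and update $\gamma_k$ multiplicatively. All three buffers share the coefficient $\beta_k$.

> **Algorithm 1 (Hypergradient momentum).**
>
> **Input:** $x^0$, learning rate $\eta>0$, regularization $\lambda\in\{0,\frac14\}$.
>
> Set $x^1=x^0-\frac1L\mathcal G_L(x^0)$, $\ v^1=(x^1-x^0)/\eta$, $\ u^1=0$, $\ S_1=\|v^1\|^2/\eta$, $\ \gamma_1=\eta$.
>
> **For** $k=1,2,\dots$, with $\beta_k=1-\gamma_k$:
>
> 1. $g^k=\frac1L\mathcal G_L(x^k+\beta_kv^k)$
> 2. $v^{k+1}=\beta_kv^k-g^k$ and $x^{k+1}=x^k+v^{k+1}$
> 3. $u^{k+1}=\beta_ku^k+v^k$ and $S_{k+1}=\beta_kS_k+\|v^k\|^2$
> 4. $h_k=\langle g^k,u^{k+1}\rangle/S_{k+1}$
> 5. $\gamma_{k+1}=\min\{\eta,\ \gamma_k\exp(\eta[h_k+\lambda\gamma_k])\}$

Since $x^0$ is not optimal, $S_k>0$ for all $k$. The choice $\lambda=0$ is plain hypergradient descent. The choice $\lambda=\frac14$ adds a linear penalty on the momentum, in the spirit of the stepsize regularization in [6]. It lets the momentum fall again when the problem becomes easier.

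## 3 Convergence analysis

Shifting $F$ and dividing it by $L$ changes neither the iterates nor the profile. In Sections 3.1 and 3.2, we therefore take $L=1$ and $F^\star=0$. The lemmas hold for both values of $\lambda$.

### 3.1 A computable potential

Define the *horizon* by $M_1:=1/\eta$ and $M_{k+1}:=\beta_kM_k+1$, and let

$$N_k:=S_k/M_k,\qquad E_k:=F(x^k)+\tfrac12\|v^k\|^2,\qquad \Phi_k:=\max\{2E_k,N_k\}.$$

Thus $N_k$ is a weighted average of past squared steps.

The only external result needed is the proximal gradient inequality [3, Lemma 2.3]. It states that $F(z)\ge F(y-g)+\langle g,z-y\rangle+\frac12\|g\|^2$ for all $y,z$, where $g=\mathcal G_1(y)$. At $y=y^k$, it reads

$$F(z)\ge\ell_k(z):=E_{k+1}-\tfrac{\beta_k^2}2\|v^k\|^2+\langle g^k,z-x^k\rangle.\tag{2}$$

Taking $z=x^k$ gives the first relation below, and the definitions give the second:

$$E_{k+1}\le E_k-\tfrac{1-\beta_k^2}2\|v^k\|^2,\qquad N_{k+1}=N_k+\frac{\|v^k\|^2-N_k}{M_{k+1}}.\tag{3}$$

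Since $\|v^k\|^2\le2E_k$, the sequence $\Phi_k$ is nonincreasing.

**Lemma 3.1 (Speed limit and lower model).** *Let $\eta\le10^{-3}$. For every $k\ge1$:*

*(a) $M_k\ge1/\eta$ and $|M_{k+1}-M_k|=|1-\gamma_kM_k|\le12\eta$.*

*(b) $\|v^k\|^2\le(1+27\eta)N_k$ and $\|u^k\|^2\le M_k^2N_k$.*

*(c) $F(z)\ge E_k-N_k-\langle v^k,z-x^k\rangle/M_k$ for all $z$.*

*(d) If $\Phi_k\ge4\varepsilon>0$ and $\operatorname{dist}(x^k,\{F\le\varepsilon\})\le T\sqrt{E_k}$, then $\Phi_k\le8(1+4T^2/M_k^2)N_k$.*

By (b) and (3), $N_k$ grows by at most a factor $1+\mathcal O(\eta)$ per horizon. This is a momentum analogue of the monotonicity of the gradient norm along gradient descent.

### 3.2 Feedback and progress

If $N_k$ stays nearly constant for many horizons, convexity forces the trajectory to be nearly straight. The hypergradient is then negative and the horizon grows. Thus either $N_k$ falls or $M_k$ rises.

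**Lemma 3.2 (Progress).** *There are absolute constants $p>0$ and $W_0\ge10$ with the following property. Let $W\ge W_0$, $\eta\le W^{-3}$ and $Q_k:=N_k/M_k^p$. Then for every $j\ge1$,*

$$Q_{j'}\le e^{-\eta W}Q_j,\qquad\text{where } j':=j+\lceil WM_j\rceil.$$

The next lemma shows that the hypergradient stops lengthening a horizon that is already long enough.

**Lemma 3.3 (No overshoot).** *There are absolute constants $\Lambda\ge4$, $C_1$ and $\eta_1>0$ with the following property. Let $\eta\le\eta_1$ and $\varepsilon>0$. Suppose that for all $k\in[j,j']$,*

$$\Phi_k\ge100\varepsilon\qquad\text{and}\qquad\operatorname{dist}(x^k,\{F\le\varepsilon\})\le M_k\sqrt{E_k}/\Lambda.$$

*Then $\sum_{k=j}^{j'-1}h_k\ge-C_1$.*

### 3.3 Global convergence

**Theorem 3.1 (Convergence for every growth profile).** *There is an absolute constant $\eta_0>0$ such that each $\eta\in(0,\eta_0]$ admits a constant $C$, depending only on $\eta$, with the following property. For every problem as in Section 1.2 and every integer $m\ge1$, Algorithm 1 satisfies $F(x^K)-F^\star\le C\,2^{-m}\Delta$ for all*

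$$K\ge C\sum_{i=1}^m\max_{1\le l\le i}T_l\quad(\lambda=0),\qquad\qquad K\ge C\sum_{i=1}^mT_i\quad(\lambda=\tfrac14).$$

**Corollary 3.1 (Accelerated rates).** *Let $\eta\le\eta_0$, $\lambda\in\{0,\frac14\}$ and $0<\varepsilon\le\Delta/2$. Suppose the set $\mathcal X^\star$ of minimizers is nonempty. Then $F(x^K)-F^\star\le\varepsilon$ for all $K$ beyond the following bounds.*

| Assumption for all $x\in\mathcal X_0$ | Iterations |
|---|---|
| $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star)^2$, with $\kappa=L/\mu\ge1$ | $\mathcal O_\eta\big(\sqrt\kappa\log\frac\Delta\varepsilon\big)$ |
| $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,\mathcal X^\star)^\sigma$, with $\sigma>2$ | $\mathcal O_{\eta,\sigma}\big(\sqrt L\,\mu^{-1/\sigma}\varepsilon^{1/\sigma-1/2}+\log\frac\Delta\varepsilon\big)$ |
| $\operatorname{dist}(x,\mathcal X^\star)\le R$ | $\mathcal O_\eta\big(\sqrt{LR^2/\varepsilon}+\log\frac\Delta\varepsilon\big)$ |

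The profile also limits every other choice of momentum on the same function. Let $T_i^\star$ be the least positive integer $T$ with the following property. From each point of $\mathcal X_{i-1}$, with zero initial velocity, some sequence $\beta_k\in[0,1]$ makes iteration (1) reach $\mathcal X_i$ within $T$ steps. The sequence may depend on $F$ and on the starting point, so this benchmark includes every restart rule.

**Corollary 3.2 (Comparison with clairvoyant momentum).** *For every $i$, $T_i\le2T_i^\star$. Hence, with $\eta\le\eta_0$ and $\lambda=\frac14$, Algorithm 1 satisfies $F(x^K)-F^\star\le C\,2^{-m}\Delta$ for all $K\ge2C\sum_{i=1}^mT_i^\star$.*

The first inequality is a momentum version of the fact that linear convergence forces quadratic growth [13].

## 4 Future directions and open problems

Algorithm 1 keeps its stepsize fixed, whereas OSGM learns a matrix stepsize. A change of variables extends our results to any fixed preconditioner, but the lower model in Lemma 3.1 uses a single metric throughout.

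**Question 1.** *Does Theorem 3.1 persist when a diagonal stepsize is learned together with the momentum?*

Section 2.2 suggests that the learned momentum is much closer to optimal than our constants indicate.

**Question 2.** *How large can $\eta$ be, and what is the exact asymptotic rate of Algorithm 1 on strongly convex functions as $\eta\to0$?*

## 5 Conclusions

On smooth and composite convex problems with known $L$, hypergradient descent with a small learning rate learns an accelerated momentum. The objective provides the feedback once it is differentiated through the momentum buffer. With a linear regularizer, the same rule follows the growth profile of each individual function up to constant factors.

## References

1. L. B. Almeida, T. Langlois, J. D. Amaral, A. Plakhov. Parameter adaptation in stochastic optimization. In *On-Line Learning in Neural Networks*, 1998.
2. A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.
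3. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
4. J. V. Cavalcanti, L. Lessard, A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033.
5. K. Chandra, A. Xie, J. Ragan-Kelley, E. Meijer. Gradient descent: the ultimate optimizer. *NeurIPS*, 2022.
6. Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Gradient methods with online scaling, Part II: Practical aspects. arXiv:2509.11007.
7. Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229.
8. Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.
9. L. Franceschi, M. Donini, P. Frasconi, M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.
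10. W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling, Part I: Theoretical foundations. arXiv:2505.23081.
11. L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
12. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
13. I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.
14. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
15. J. Renegar, B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 2022.
16. V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.
17. N. N. Schraudolph. Local gain adaptation in stochastic gradient descent. *ICANN*, 1999.
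18. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960.

# Appendix

## A Proof of results in Section 2

### A.1 Proof of Proposition 2.1

Here $L=1$. Put $\mu=1/\kappa$. All iterates stay on the first axis, and only $P_{11}$ and $\beta$ change, so the problem is scalar. Write $g=\mu x$ and $v=x-x^-$.

Each score is a convex quadratic in $(P_{11},\beta)$. Its Hessian has norm $(3+\mu)\frac{g^2+v^2}{g^2+8v^2}\le4$. Every score is minimized at $(\frac1{3+\mu},0)$, which proposes the proximal point $\hat y=x-\frac g{3+\mu}$. Gradient steps of size $\frac12$ therefore never increase the distance to this common minimizer. That distance is initially at most $(\frac1{144}+\frac14)^{1/2}<0.51$.

The lookahead point $x^+$ satisfies $x^+-\hat y=\frac{1-\mu}4(y-\hat y)$. If $|v|\le|g|$, as holds initially, then

$$|x^+-x|\le\tfrac13|g|+\tfrac{0.51}4(|g|+|v|)\le\tfrac35\mu|x|.$$

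Hence $|x^+|\ge(1-\frac35\mu)|x|\ge\frac35|x|$, and so $|x^+-x|\le\mu|x^+|$. The invariant $|v|\le|g|$ is preserved. A null step leaves the state unchanged, and the claim follows by induction. ∎

## B Proof of results in Section 3

In B.1–B.4, we take $L=1$ and $F^\star=0$. Define

$$a_k:=\frac{\langle v^k,u^k\rangle}{S_k},\qquad t_k:=\frac{\|v^k\|^2}{S_{k+1}},\qquad\zeta_k:=\beta_kt_k-(\gamma_k+\beta_kt_k)a_k+\lambda\gamma_k.$$

Substituting $g^k=\beta_kv^k-v^{k+1}$ and $\beta_kS_k/S_{k+1}=1-t_k$ gives $h_k=\beta_k(1-t_k)a_k+\beta_kt_k-a_{k+1}$. Equivalently,

$$h_k+\lambda\gamma_k=a_k-a_{k+1}+\zeta_k.\tag{4}$$

### B.1 Proof of Lemma 3.1

Since $\gamma_k\le\eta$, induction gives $M_k\ge1/\eta$. Induction and Cauchy–Schwarz give $\|u^k\|^2\le M_kS_k$.

**Lower model.** Let $g^0:=x^0-x^1=-\eta v^1$. The proximal gradient inequality at $x^0$ gives the minorant

$$\ell_0(z):=F(x^1)+\langle g^0,z-x^1\rangle-\tfrac12\|g^0\|^2.$$

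Define $\mathcal L_1:=\ell_0/\eta$ and $\mathcal L_{k+1}:=\beta_k\mathcal L_k+\ell_k$. Then $\mathcal L_k$ is affine with gradient $-v^k$, and $\mathcal L_k\le M_kF$. Consequently,

$$B_k:=M_kE_k-\mathcal L_k(x^k)-\|v^k\|^2\ge(\tfrac12M_k-1)\|v^k\|^2.\tag{5}$$

Since $\mathcal L_{k+1}(x^{k+1})=\mathcal L_{k+1}(x^k)-\|v^{k+1}\|^2$, relations (2) and (3) give

$$\begin{aligned}B_{k+1}&=\beta_k\big[B_k+\|v^k\|^2-M_k(E_k-E_{k+1})\big]+\tfrac{\beta_k^2}2\|v^k\|^2\\&\le\beta_kB_k+\beta_k\Big[\tfrac12+\tfrac{1+\beta_k}2(1-\gamma_kM_k)\Big]\|v^k\|^2.\end{aligned}\tag{6}$$

**Induction.** Put $\xi_k:=\gamma_kM_ke^{\eta a_k}$. We prove that

$$B_k\le(\tfrac12+12\eta)S_k\qquad\text{and}\qquad|\xi_k-1|\le10\eta.\tag{7}$$

Both hold at $k=1$, because $B_1=(\frac{1+\eta^2}{2\eta}-1)\|v^1\|^2\le\frac12S_1$ and $\xi_1=1$.

Assume (7) at $k$. Its first part and (5) give

$$\|v^k\|^2\le\tfrac{1+24\eta}{1-2\eta}N_k\le(1+27\eta)N_k,$$

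and hence $|a_k|\le1.1$. Its second part then gives $|1-\gamma_kM_k|\le12\eta$. By (6), the first part of (7) holds at $k+1$, so also $|a_{k+1}|\le1.1$.

Moreover, $t_k\le1.2\gamma_k$, and so $|\zeta_k|\le4\gamma_k$. If the cap in line 5 is inactive, (4) yields

$$\xi_{k+1}=e^{\eta\zeta_k}\big(\beta_k\xi_k+\gamma_ke^{\eta a_k}\big).$$

The bracket is within $10\eta-8\eta\gamma_k$ of $1$, and the prefactor changes it by at most $5\eta\gamma_k$. If the cap is active, the same expression bounds $\xi_{k+1}$ from above, while $\xi_{k+1}=\eta M_{k+1}e^{\eta a_{k+1}}\ge e^{-1.1\eta}$. This proves (7), and with it (a) and (b).

**Parts (c) and (d).** By (7) and (b),

$$\mathcal L_k(x^k)=M_kE_k-B_k-\|v^k\|^2\ge M_kE_k-S_k.$$

Together with $\mathcal L_k\le M_kF$, this proves (c).

Part (d) is trivial if $\Phi_k=N_k$. Otherwise $E_k\ge2\varepsilon$. Applying (c) at the projection of $x^k$ onto $\{F\le\varepsilon\}$ gives

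$$\tfrac12E_k\le N_k+\tfrac{2T}{M_k}\sqrt{N_kE_k}\le N_k+\tfrac14E_k+\tfrac{4T^2}{M_k^2}N_k.$$

Rearranging proves (d). ∎

### B.2 Proof of Lemma 3.2

Write $M=M_j$, and measure squared lengths and function values in units of $N_j$, so that $S_j=M$. Sums run over $j\le k<j'$. The constants in $\mathcal O(\cdot)$ do not depend on $W$ or $\eta$.

By Lemma 3.1, for $j\le k\le l\le j'$,

$$M_k/M=1+\mathcal O(\eta W),\qquad\gamma_kM=1+\mathcal O(\eta W),\qquad S_l\le(1+\mathcal O(\eta W))S_k.\tag{8}$$

In particular, $\sum\gamma_k=W+\mathcal O(1)$. Choose an absolute constant $C_0$ such that $\log(N_{j'}/N_j)$ and $|\log(M_{j'}/M)|$ are at most $C_0\eta W$. Set $p:=2C_0+2$.

**Case 1: $S_{j'}\le(1-1/W)S_j$.** Since $\eta\le W^{-3}$, for large $W$ we have

$$\log(Q_{j'}/Q_j)\le-1/W+(p+1)C_0\eta W\le-\eta W.$$

**Case 2: $S_{j'}>(1-1/W)S_j$.** By (8) and Lemma 3.1(b), throughout $[j,j']$,

$$S_k=M(1+\mathcal O(1/W)),\qquad\|v^k\|^2\le1+\mathcal O(1/W),\qquad\|u^k\|=\mathcal O(M).$$

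The recursion for $S_k$ gives

$$\textstyle\sum\|v^k\|^2=S_{j'}-S_j+\sum\gamma_kS_k=M(W+\mathcal O(1)).\tag{9}$$

Hence (3) yields $E_j-F(x^{j'})\ge W-\mathcal O(1)$. Lemma 3.1(c), applied at index $j$ with $z=x^{j'}$, now shows that the trajectory is nearly straight:

$$\|x^{j'}-x^j\|\ge M(W-\mathcal O(1)).$$

The recursion for $u^k$ gives

$$\textstyle x^{j'}-x^j=\sum\gamma_ku^k+(u^{j'}-u^j)+(v^{j'}-v^j).$$

Thus $\|\sum\gamma_ku^k\|\ge M(W-\mathcal O(1))$. By Cauchy–Schwarz, $\sum\gamma_k\|u^k\|^2\ge M^2(W-\mathcal O(1))$.

Next, sum the identity

$$2\beta_k\langle v^k,u^k\rangle=\|u^{k+1}\|^2-\|u^k\|^2+(2-\gamma_k)\gamma_k\|u^k\|^2-\|v^k\|^2.$$

Using (9) and $M\ge W$, we get $\sum\beta_k\langle v^k,u^k\rangle\ge M^2(W-\mathcal O(1))$. Since $\gamma_ka_k=M^{-2}\beta_k\langle v^k,u^k\rangle+\mathcal O(\frac1{MW})$, it follows that

$$\textstyle\sum\gamma_ka_k\ge W-\mathcal O(1).$$

Also, $\beta_kt_k\le(1+\mathcal O(1/W))\gamma_k$, and (9) gives $\sum\beta_kt_k=\sum\gamma_k+\mathcal O(1)$. These two facts imply $\sum|\beta_kt_k-\gamma_k|=\mathcal O(1)$. Therefore

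$$\textstyle\sum\zeta_k=(1+\lambda)\sum\gamma_k-2\sum\gamma_ka_k+\mathcal O(1)\le-\tfrac34W+\mathcal O(1).$$

The cap can only decrease $\gamma_{k+1}$, so (4) gives $\log(\gamma_{j'}/\gamma_j)\le-\eta(\frac34W-\mathcal O(1))$. By Lemma 3.1(a), $\log(M_{j'}/M)\ge\eta W/2$ for large $W$. Hence

$$\log(Q_{j'}/Q_j)\le C_0\eta W-p\eta W/2=-\eta W.\qquad∎$$

### B.3 Proof of Lemma 3.3

We fix $\Lambda$ at the end and take $\eta_1\le\min\{10^{-3},\frac1{2\Lambda}\}$ sufficiently small. Let $\mathcal X:=\{F\le\varepsilon\}$, and define

$$e_k:=\frac{E_k}{N_k},\qquad s_k:=\frac{\|v^k\|^2}{N_k},\qquad d_k:=\frac\varepsilon{N_k}.$$

For any sequence $y$, write $\Sigma(y):=\sum_{k=j}^{j'-1}\gamma_ky_k$. Lemma 3.1(d) with $T=M_k/\Lambda$ gives $\Phi_k\le10N_k$. Hence $e_k\le5$ and $d_k\le\frac1{10}$ on $[j,j']$. Also $s_k\le2e_k$.

**Splitting the sensitivity.** Put $\rho^k:=x^k-v^k-\Pi_{\mathcal X}x^k$. Since $M_k\ge2\Lambda$,

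$$\|\rho^k\|\le2M_k\sqrt{E_k}/\Lambda.$$

Starting from $z^j:=\Pi_{\mathcal X}x^j$ and $r^j:=\rho^j-u^j$, define

$$z^{k+1}:=\beta_kz^k+\gamma_k\Pi_{\mathcal X}x^k,\qquad r^{k+1}:=\beta_kr^k+\gamma_k\rho^k.$$

Convexity gives $z^k\in\mathcal X$, and induction gives $u^k=x^k-v^k-z^k-r^k$. Therefore $h_k=h_k'+h_k''$, where

$$h_k':=\frac{\langle g^k,x^k-z^{k+1}\rangle}{S_{k+1}},\qquad h_k'':=-\frac{\langle g^k,r^{k+1}\rangle}{S_{k+1}}.$$

**The main term.** By (3) and Lemma 3.1, $N_k/N_{k+1}=1+\gamma_k(1-s_k+\mathcal O(\eta))$. Combining this with the energy inequality in (3) gives

$$e_{k+1}\le e_k+\gamma_k\big[(1+\mathcal O(\eta))e_k-s_k\big],\qquad d_{k+1}\ge d_k+\gamma_k\big[(1-\mathcal O(\eta))d_k-\tfrac1{10}s_k\big].$$

Summing these inequalities yields

$$\Sigma(s)\le(1+\mathcal O(\eta))\Sigma(e)+5,\qquad\Sigma(d)\le(\tfrac1{10}+\mathcal O(\eta))\Sigma(e)+\mathcal O(1).$$

Inequality (2) at $z^{k+1}$ gives $S_{k+1}h_k'\ge E_{k+1}-\frac12\|v^k\|^2-\varepsilon$. Moreover,

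$$E_{k+1}/S_{k+1}=(1+\mathcal O(\eta))\gamma_{k+1}e_{k+1},\qquad N_k/S_{k+1}=(1+\mathcal O(\eta))\gamma_k.$$

Thus, for small $\eta$,

$$\textstyle\sum h_k'\ge\big(1-\tfrac12-\tfrac1{10}-\mathcal O(\eta)\big)\Sigma(e)-\mathcal O(1)\ge\tfrac13\Sigma(e)-\mathcal O(1).\tag{10}$$

**The remainder.** Let $q_k:=\|r^k\|^2/(M_kS_k)$. Lemma 3.1(b) gives $q_j=\mathcal O(1)$. Since $M_{k+1}S_{k+1}\ge(1-\mathcal O(\eta)\gamma_k)\beta_kM_kS_k$,

$$\sqrt{q_{k+1}}\le(1-\tfrac{\gamma_k}3)\sqrt{q_k}+\tfrac{\gamma_k}3\cdot\tfrac{9\sqrt{e_k}}\Lambda.$$

Squaring and using convexity gives $q_{k+1}\le(1-\frac{\gamma_k}3)q_k+27\gamma_ke_k/\Lambda^2$. Hence

$$q_k=\mathcal O(1),\qquad\Sigma(q)\le\mathcal O(1)+81\,\Sigma(e)/\Lambda^2.$$

Let $b_k:=\langle v^k,r^k\rangle/S_k$, so that $|b_k|\le\sqrt{2e_kq_k}$. The computation that gave (4) now gives

$$h_k''=b_{k+1}-b_k+(\gamma_k+\beta_kt_k)b_k-\frac{\beta_k\gamma_k\langle v^k,\rho^k\rangle}{S_{k+1}}.$$

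The last term is $\mathcal O(\gamma_ke_k/\Lambda)$, and $t_k\le1.2\gamma_k$. Summing and applying Cauchy–Schwarz,

$$\textstyle\sum h_k''\ge-\mathcal O\big(1+\sqrt{\Sigma(e)\Sigma(q)}+\Sigma(e)/\Lambda\big)\ge-\mathcal O\big(1+\sqrt{\Sigma(e)}+\Sigma(e)/\Lambda\big).$$

The constants do not depend on $\Lambda\ge4$. For a large absolute $\Lambda$, adding (10) gives

$$\textstyle\sum h_k\ge\tfrac14\Sigma(e)-\mathcal O\big(1+\sqrt{\Sigma(e)}\big)\ge-C_1.\qquad∎$$

### B.4 Proof of Theorem 3.1

Fix an absolute constant $W\ge W_0$ that is large enough for Step 4. Let $\eta_0:=\min\{\eta_1,W^{-3}\}$, and fix an integer $J$ with $2^J\ge1000e^{2W}$. We may assume that $T_1,\dots,T_m$ are finite.

The inequality $\ell_0(x^0)\le\Delta$ gives $\Phi_1=2E_1\le2\Delta/\eta^2$. Let $i_0\le0$ be the largest integer with $\varepsilon_{i_0-1}\ge2\Delta/\eta^2$. It depends only on $\eta$.

**Step 1: geometry.** For every $x$ with $F(x)\le\varepsilon_{i_0-1}$ and every $i\ge i_0$,

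$$\operatorname{dist}(x,\mathcal X_i)\le\frac{T_iF(x)}{\sqrt{\varepsilon_i}},\qquad\operatorname{dist}(x,\mathcal X_i)\le4\sqrt{F(x)}\max_{i_0\le l\le i}T_l.\tag{11}$$

Both bounds are trivial for $x\in\mathcal X_i$, so suppose $x\notin\mathcal X_i$. For the first, move from $\Pi_{\mathcal X_i}x$ toward $x$ by the fraction $\varepsilon_i/F(x)$. The resulting point lies in $\mathcal X_{i-1}$, and its distance to $\mathcal X_i$ is the same fraction of $\operatorname{dist}(x,\mathcal X_i)$. For the second, project successively onto the level sets below $F(x)$ and sum a geometric series.

The first bound with $i=1$ also shows that $T_l=\mathcal O_\eta(T_1)$ for $i_0\le l\le0$.

**Step 2: short windows.** Starting at index $1$, partition the iterations into consecutive windows $[j,j')$ with $j'=j+\lceil WM_j\rceil$. A window has *level* $i$ if $\varepsilon_i<\Phi_j\le2\varepsilon_i$. Levels are at least $i_0$ and never decrease. For $i_0\le i\le m-J$, set

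$$\bar T_i:=\frac4\eta+\Lambda2^J\cdot\begin{cases}\max_{i_0\le l\le i+J}T_l,&\lambda=0,\\T_{i+J},&\lambda=\frac14.\end{cases}$$

Call a window of level $i$ *short* if $M_j\le\bar T_i$, and *long* otherwise. For $k\in[j,j']$ we have $E_k\le\varepsilon_i$, so the first bound in (11) gives

$$\operatorname{dist}(x^k,\mathcal X_{i+J})\le2^{J/2}T_{i+J}\sqrt{E_k}\le\tfrac{\bar T_i}{2\Lambda}\sqrt{E_k}.\tag{12}$$

For an integer $\nu\ge0$, consider the windows of level $i$ with $2^{-\nu-1}\bar T_i<M_j\le2^{-\nu}\bar T_i$. By (12) and Lemma 3.1(d),

$$\frac{\varepsilon_i}{136\cdot4^\nu}\le N_j\le2\varepsilon_i.$$

Their values of $\log Q_j$ therefore lie in an interval of length $\mathcal O(1+\nu)$. By Lemma 3.2, there are $\mathcal O(\frac{1+\nu}{\eta W})$ such windows. Each has length at most $2W2^{-\nu}\bar T_i$. Summing over $\nu$, the short windows of level $i$ have total length $\mathcal O(\bar T_i/\eta)$.

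**Step 3: if $\lambda=0$, every window is short.** Suppose that a window of level $i$ starts at $k$ with $M_k>\bar T_i$. Let $j$ be the smallest index such that $M_l\ge\bar T_i/2$ for all $l\in[j,k]$. Since $M_1=1/\eta$, we have $j>1$ and $M_j\le\bar T_i/2+1$.

On $[j,k]$ we have $\Phi_l>\varepsilon_i\ge100\varepsilon_{i+J}$. The second bound in (11) verifies the distance hypothesis of Lemma 3.3 with $\varepsilon=\varepsilon_{i+J}$. The cap is inactive there, since $M_l\ge2/\eta$ forces $\gamma_l<\eta$.

Hence $\gamma_k\ge e^{-C_1\eta}\gamma_j$. By Lemma 3.1(a), $M_k\le(1+\mathcal O(\eta))M_j<\bar T_i$, after decreasing $\eta_0$ if necessary. This is a contradiction.

**Step 4: if $\lambda=\frac14$, long windows shrink the horizon.** Let $[j,j')$ be a long window of level $i$. By (8), $M_k\ge\bar T_i/2$ on $[j,j']$. So the cap is inactive, and (12) gives the distance hypothesis of Lemma 3.3 with $\varepsilon=\varepsilon_{i+J}$.

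Lemma 3.1(d) gives $N_j\ge\varepsilon_i/10$. Then (3) and (8) give

$$\Phi_k\ge N_k\ge e^{-2W}N_j\ge100\varepsilon_{i+J}\qquad\text{on }[j,j'].$$

Lemma 3.3 therefore applies, and $\log(\gamma_{j'}/\gamma_j)\ge\eta(\frac14\sum\gamma_k-C_1)$. For large $W$, Lemma 3.1(a) yields $\log(M_{j'}/M_j)\le-\eta W/8$, and thus

$$M_j-M_{j'}\ge\tfrac\eta{20}(j'-j).$$

In a short window, the horizon grows by at most $12\eta(j'-j)$. Since the horizon stays positive, the total lengths of the two kinds of windows in any initial run satisfy

$$n_{\rm long}\le240\,n_{\rm short}+20/\eta^2.$$

**Step 5: conclusion.** In both cases, the windows of level at most $m-J$ form an initial run of total length

$$\mathcal O_\eta\Big(1+\sum_{i=i_0}^{m-J}\bar T_i\Big).$$

By Step 1, this is at most $\mathcal O_\eta(1)$ times the corresponding sum in the theorem. Every later index $K$ satisfies $F(x^K)\le\Phi_K\le\varepsilon_{m-J}=2^J2^{-m}\Delta$. ∎

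### B.5 Proof of Corollaries 3.1 and 3.2

Let $i\ge1$. Under growth of order $\sigma\ge2$, every $x\in\mathcal X_{i-1}$ is within $(4\varepsilon_i/\mu)^{1/\sigma}$ of $\mathcal X^\star\subseteq\mathcal X_i$. Hence

$$T_i\le1+\sqrt L\,(4/\mu)^{1/\sigma}\varepsilon_i^{1/\sigma-1/2}.$$

Under the third assumption, $T_i\le1+R\sqrt{L/\varepsilon_i}$. These bounds are nondecreasing in $i$. Summing them up to $m=\lceil\log_2(C\Delta/\varepsilon)\rceil$ proves Corollary 3.1.

The energy inequality in (3) holds for iteration (1) with any $\beta_k\in[0,1]$. A trajectory started at rest from $x\in\mathcal X_{i-1}$ therefore satisfies $\frac L2\|v^k\|^2\le2\varepsilon_i$ at every step. If it reaches $\mathcal X_i$ within $T_i^\star$ steps, then $\operatorname{dist}(x,\mathcal X_i)\le2T_i^\star\sqrt{\varepsilon_i/L}$. Taking the supremum over $x$ gives $T_i\le2T_i^\star$, which proves Corollary 3.2. ∎
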